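# When Can an LLM Watermark Survive Paraphrasing? A Hilbert-Margin Characterization for Secret-Key, Model-Agnostic Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal watermarks for large language models (LLMs) are known when paraphrasing keeps a text inside an equivalence class. We treat arbitrary paraphrase sets. In our setting a secret key is used for one text, the attacker may know the model but not the key, and one key distribution and detector must serve every model of semantic entropy at least $\log N$. We show that this problem is governed by $\rho_N$, the largest margin by which an embedding into Hilbert space can separate the paraphrase sets.

First, every family of attacks obeys a zero–one law. Either a distortion-free embedding watermark has errors exponentially small in the semantic entropy, or no scheme beats guessing uniformly over the family at any fixed entropy. Second, if a text consists of segments paraphrased in place, each of entropy at least $\log N$ with $N$ fixed, then error $\alpha$ requires $\Theta(\rho_N^{-2}\log(1/\alpha))$ segments. The lower bound allows unlimited lookahead. Third, using a theorem of Andoni, Krauthgamer and Razenshteyn, we determine exactly which norms on semantic space admit dimension-free watermarks. The results are information-theoretic and make no claim of computational efficiency.

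## 1 Introduction

A watermark is most needed when someone wants to hide where a text came from, and such a person will paraphrase the text. Which paraphrasing attacks can a watermark survive, and what must the watermark look like?

He, Liu, Wang, Mao and Bu [1] gave an answer by optimizing the watermarking scheme and the detector together under a worst-case false positive constraint $\alpha$. Suppose that the attacker cannot change a discrete meaning $f(x)$. They show that the least Type-II error of a distortion-free scheme for a model $Q$ is $\sum_k(Q(f=k)-\alpha)_+$ [1, Appendix J]. Thus $\log(1/\alpha)$ nats of semantic min-entropy suffice for perfect robustness.

This answer rests on two idealizations. One is that being a paraphrase is transitive, although small changes of meaning accumulate. The other is that the detector recovers an auxiliary variable whose distribution is adapted to $Q$, although $Q$ depends on a prompt that the detector never sees. He et al. approximate this variable with a surrogate model at the token level, and suggest doing the same for semantic watermarks.

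Practical semantic watermarks start from an embedding under which paraphrases stay close [3, 4, 5]. Their guarantees are conditional on a good embedding. This leaves open whether coding, lookahead or a surrogate model could defeat attacks for which no good embedding exists. We prove that, in the worst case over language models, they cannot.

Our contributions are as follows. All of them concern a secret key used for one text, and a detector that must serve every model of the stated semantic entropy.

- In Section 2, we extend the framework of [1] to arbitrary paraphrase sets and account for the auxiliary information that must reach the detector.
- In Section 3, we define the **semantic margin** and prove a **zero–one law** for attacks on whole texts. Any scheme with a nonzero advantage yields an embedding. Any embedding with positive margin yields a distortion-free watermark whose errors decay exponentially in the entropy.
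- In Section 4, we consider texts paraphrased segment by segment. For each fixed entropy per segment, the **optimal detection rate is the squared margin**, up to constants independent of the attack. The converse is our main technical result.
- In Section 5, we give the scheme that attains these bounds. It is a tournament scored by Gaussian projections of the embedding.
- In Section 6, we show that a family of norms admits dimension-free watermarks **exactly when it admits constant-size sketches**. Euclidean and $\ell_1$ perturbations can be survived. Perturbations in $\ell_p$ for $p>2$, or in earth mover's distance, cannot be survived uniformly in the dimension.

Further related work is discussed in Appendix A. The proofs are in Appendices B–F.

## 2 Preliminaries and Problem Formulation

**Notations.** We write $|\cdot|$ for a Hilbert norm, $[M]=\{1,\dots,M\}$, and $\mu\psi=\sum_y\mu(y)\psi(y)$. Logarithms are natural, and $N\ge2$ is an integer.

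**Attacks and Semantic Entropy.** An *attack model* consists of:

- a finite set $\mathcal X$ of texts;
- for each $x\in\mathcal X$, a *paraphrase set* $\mathcal B(x)\subseteq\mathcal X$ containing $x$;
- a symmetric relation $x\perp x'$, read "different in meaning", which implies $\mathcal B(x)\cap\mathcal B(x')=\emptyset$.

An *$N$-packing* is a set of $N$ texts that are pairwise different in meaning.

**Definition 1 (Semantic entropy).** Let $\mathcal Q_N$ be the set of mixtures of uniform distributions on $N$-packings. We say that $Q\in\mathcal Q_N$ has semantic entropy at least $\log N$.

These classes decrease with $N$. In the setting of [1], $\mathcal B(x)=f^{-1}(f(x))$ and $x\perp x'$ means $f(x)\ne f(x')$. Then $Q\in\mathcal Q_N$ exactly when $\max_kQ(f=k)\le1/N$.

In general, $Q\in\mathcal Q_N$ whenever $Q\{x':x'\not\perp x\}\le1/N$ for every $x$ in the support of $Q$. To see this, note that on a fixed support these inequalities define a rational polytope, so we may take $Q$ uniform on a multiset of $rN$ texts. The graph of $\not\perp$ on this multiset has maximum degree below $r$. By the Hajnal–Szemerédi theorem [8], it has a proper $r$-coloring with classes of equal size, and each class is an $N$-packing.

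**A Framework for Watermarking Schemes.** A scheme has a key $K$ whose distribution does not depend on $Q$. Given $Q$ and $K$, the generator outputs a text $X$ in the support of $Q$ and an auxiliary variable $\zeta\in[M]$. The variable $\zeta$ is delivered to the detector. The detector is a function $\gamma(y,K,\zeta)\in\{0,1\}$ that does not depend on $Q$.

The scheme is *distortion-free* if $X\sim Q$ after averaging over the key. It is *model-agnostic* if $M=1$, so that nothing is delivered. Our constructions have both properties. Our converses assume neither.

**Hypothesis Testing for Watermark Detection.** Human text is independent of $(K,\zeta)$. Watermarked text passes through a channel $W$ with $W(\mathcal B(x)\mid x)=1$, which outputs $Y$. The channel may depend on $Q$ and on the scheme, but it does not see $(K,\zeta)$. On a class $\mathcal Q$, the Type-I and Type-II errors are

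$$
\beta_0=\sup_{Q\in\mathcal Q}\max_y\Pr\big(\gamma(y,K,\zeta)=1\big),\qquad
\beta_1=\sup_{Q\in\mathcal Q}\sup_W\Pr\big(\gamma(Y,K,\zeta)=0\big).
$$

We call $1-\beta_0-\beta_1$ the *advantage*. The attacker in [1] may also use the auxiliary variable. Our converses apply to that stronger attacker as well, but our constructions need the key to stay secret.

**Example 1 (Existing schemes as special cases).** The green-list watermark [9] and SynthID-Text [10] have $M=1$. So does the algorithm DAWA of [1], because its surrogate model is a fixed part of the detector.

At the other extreme, take $\zeta=X$ and accept $y$ when $y\in\mathcal B(\zeta)$. This extends the distribution-adaptive optimum of [1] and amounts to retrieval [11]. Each $y$ is a paraphrase of at most one member of a packing. Hence, on $\mathcal Q_N$ and for *every* attack model,

$$
\beta_0\le1/N,\qquad\beta_1=0.\tag{1}
$$

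The question is how much of (1) remains when $\zeta$ cannot be delivered.

## 3 Jointly Designed Scheme and Detector for Arbitrary Attacks

An *embedding* is a map $y\mapsto v_y$ from $\mathcal X$ to the unit ball of a real Hilbert space. Write $C_v(x)=\operatorname{conv}\{v_y:y\in\mathcal B(x)\}$.

**Definition 2 (Semantic margin).**

$$
\rho_N=\max_v\ \min_{N\text{-packings }S}\ \min_c\ \frac1N\sum_{x\in S}\operatorname{dist}\big(c,C_v(x)\big).
$$

Dimension $|\mathcal X|$ suffices, so the maximum is attained. Taking $c=0$ shows $\rho_N\le1$, and an orthonormal embedding shows $\rho_N>0$. If there is no $N$-packing, we set $\rho_N=1$. The converses below assume that one exists.

For $N=2$, the inner minimum is half the distance between two convex hulls. So $\rho_2$ is the best margin by which one embedding linearly separates the paraphrases of any two texts that differ in meaning. For example, a one-hot embedding of a discrete meaning $f$ gives $\rho_2\ge1/\sqrt2$. If every text has at most $s$ paraphrases, a one-hot embedding of the texts gives $\rho_2\ge1/\sqrt{2s}$.

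**Theorem 1 (Watermarks and embeddings).** *Fix any attack model.*

*(a) For every integer $L\ge1$, there is a distortion-free, model-agnostic scheme whose errors on $\mathcal Q_{N2^{L-1}}$ satisfy*

$$\beta_0,\ \beta_1\le\exp(-\rho_N^2L/600).$$

*(b) Every scheme with $M$ auxiliary values satisfies, on $\mathcal Q_N$,*

$$1-\beta_0-\beta_1\le N\sqrt M\,\rho_N.$$

Together, the two parts amplify weak watermarks. Suppose that some scheme has advantage $\delta>0$ at entropy $\log N$, possibly with distortion and with $M>1$. Then $O(MN^2\delta^{-2}\log(1/\alpha))$ further bits of semantic entropy bring both errors below $\alpha$, with no distortion and nothing delivered. No product structure in the text or the attack is needed.

We now apply this to a family of attack models, such as one kind of attack on texts of all lengths.

**Corollary 2 (Zero–one law).** *For every family $\mathfrak A$ of attack models, exactly one of the following holds.*

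*(i) There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, every member of $\mathfrak A$ has a distortion-free, model-agnostic scheme with $\beta_0,\beta_1\le n^{-c}$ on $\mathcal Q_n$.*

*(ii) For all $N$, $M$ and $\delta>0$, there is a member of $\mathfrak A$ on which every scheme with $M$ auxiliary values has advantage at most $\delta$ on $\mathcal Q_N$.*

*Case (i) holds if and only if $\inf_{\mathfrak A}\rho_N>0$ for some $N$.*

We call $\mathfrak A$ *watermarkable* in case (i). There, giving up the adaptive variable in (1) costs only a constant factor in entropy. In case (ii), no fixed amount of entropy compensates for it. Section 6 shows that both cases occur for natural attacks.

## 4 Segment-level Optimal Watermarking Design

The two bounds in Theorem 1 are far apart quantitatively. We close this gap when the text is a sequence of segments, such as sentences or paragraphs.

Let $\mathcal X$ now be the set of segments, and let $\rho_N$ be its margin. A text is $x_1^T\in\mathcal X^T$. The attacker reads the whole text and outputs any $y_1^T$ with $y_t\in\mathcal B(x_t)$ for all $t$. Let $\mathcal Q_N^{(T)}$ be the class of distributions whose next-segment distributions $Q(\cdot\mid x_1^{t-1})$ all lie in $\mathcal Q_N$. The dependence on the past is arbitrary.

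**Theorem 3 (The optimal rate is the squared margin).** *Fix any attack model on segments, and measure errors on $\mathcal Q_N^{(T)}$.*

*(a) There is a distortion-free, model-agnostic scheme, generating one segment at a time, with*

$$\beta_0,\ \beta_1\le\exp(-\rho_N^2T/600).$$

*(b) Every scheme with $M$ auxiliary values, including any that chooses all segments jointly, satisfies*

$$(1-\beta_1)^3\le8M\beta_0\exp\big(64N^2\rho_N^2T\big).$$

*This holds even if the errors are measured only on products of uniform distributions on $N$-packings.*

*Consequently, for $\alpha\le1/100$, the least length $T^*$ at which a model-agnostic scheme has both errors at most $\alpha$ satisfies*

$$
\frac{\log(1/\alpha)}{128N^2\rho_N^2}\le T^*\le\left\lceil\frac{600\log(1/\alpha)}{\rho_N^2}\right\rceil.\tag{2}
$$

With one bit of semantic entropy per segment, (2) determines $T^*$ up to a universal constant for every attack model. We have not optimized the constants.

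**Discussion of the Converse.** A generator that chooses all segments jointly can use binning, as in coding with noncausal side information [19]. Its detector need not be a sum of segment scores. We must nevertheless extract an embedding of single segments from it.

A tensorization and minimax argument shows that a detection rate of order $\varepsilon$ yields an embedding satisfying (3) below. This directly guarantees a margin only of order $\varepsilon$, whereas we need $\sqrt\varepsilon$. The next lemma recovers the square root. For vectors $m=(m_1,\dots,m_N)$, put

$$\bar m=\frac1N\sum_im_i,\qquad D(m)=\Big(\sum_i|m_i-\bar m|^2\Big)^{1/2}.$$

**Lemma 4 (Square-root gain in margin).** *Let $\varepsilon>0$. Suppose that an embedding $\psi$ satisfies*

$$|\bar m|+D(m)\ge1+\varepsilon\tag{3}$$

*for every $N$-packing $\{x_1,\dots,x_N\}$ and all $m_i\in C_\psi(x_i)$. Then $N^2\rho_N^2\ge\varepsilon/(10\pi)$.*

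The idea is that (3) confines the paraphrase sets to paraboloids that curve away from one another. An inverse multiquadric kernel at scale $\sqrt\varepsilon$ magnifies the gap between them. The kernel is translation invariant, so the same kernel works for all packings.

## 5 The Gaussian Tournament Algorithm

The scheme combines the tournament sampling of [10] with random-hyperplane rounding [12]. Let $v$ attain $\rho=\rho_N$, and append a constant coordinate:

$$\hat v_y=(v_y,\sqrt2)/\sqrt3.$$

Appendix B shows that every packing $S$ with $|S|\ge N$ has vectors $(u_x)_{x\in S}$ such that

$$
|u_x|\le1,\qquad\sum_{x\in S}u_x=0,\qquad\langle u_x,\hat v_y\rangle\ge\rho/3\quad\text{for all }y\in\mathcal B(x).\tag{4}
$$

Only the generator uses these vectors. The key is a sequence $g_1,g_2,\dots$ of independent standard Gaussian vectors.

*A match.* To compare $x,x'\in S$ using $g$, put $w=(u_x-u_{x'})/2$ and draw a private $\xi\sim\mathcal N(0,1)$. The text $x$ wins if

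$$Z=\langle g,w\rangle+\sqrt{1-|w|^2}\,\xi>0,$$

and otherwise $x'$ wins. Since $Z$ is standard normal, the match is fair.

*Watermark generation.* For a whole text, draw a packing of size $N2^{L-1}$ from a mixture representation of $Q$. Round $\ell$ uses $g_\ell$ and the vectors (4) for the current set of survivors. In each round $\ell<L$, pair the survivors uniformly at random and keep the winners. In round $L$, choose a uniformly random pair among the $N$ survivors and output its winner.

For a segmented text, at step $t$ draw an $N$-packing from a mixture representation of $Q(\cdot\mid x_1^{t-1})$. Then play only the final round, using $g_t$.

*Watermark detection.* In the two cases, declare the text watermarked when

$$
\sum_{\ell=1}^L\langle g_\ell,\hat v_y\rangle\ge\frac{\rho L}{16},\qquad\text{respectively}\qquad\sum_{t=1}^T\langle g_t,\hat v_{y_t}\rangle\ge\frac{\rho T}{16}.
$$

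## 6 Applications and Discussions

**Which Semantic Geometries Can Be Watermarked?** Suppose that meanings lie in a finite-dimensional normed space $E$, and fix $R\ge2$. Each finite set $\mathcal X\subset E$ gives an attack model with

$$\mathcal B(x)=\{y\in\mathcal X:\|y-x\|\le1\},\qquad x\perp x'\iff\|x-x'\|>R.$$

Let $\rho_N(E,R)$ be the infimum of $\rho_N$ over all such $\mathcal X$. We call a family of normed spaces *watermarkable* if, for some common $R$, the resulting family of attack models is watermarkable.

A *sketch* of size $s$ and approximation $A$ maps each point to $s$ bits using shared randomness. From the sketches of two points, one must be able to distinguish distance at most $1$ from distance greater than $A$ with probability at least $2/3$.

**Theorem 5 (Classification of norms).**

*(a) For a family of finite-dimensional normed spaces, the following are equivalent:*

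1. *The family is watermarkable.*
2. *Its members have sketches of uniformly bounded size and approximation.*
3. *Its members embed linearly into $\ell_{3/4}$ with uniformly bounded distortion.*

*(b) For $2\le p\le\infty$ and $R\ge4$,*

$$
\tfrac1{27}\min\{1,Rd^{1/p-1/2}\}\le\rho_2(\ell_p^d,R)\le4\min\{1,Rd^{1/p-1/2}\}.
$$

The equivalence of conditions 2 and 3 is known from [7]. The new part is their equivalence with condition 1. It follows that the families $\ell_1^d$ and $\ell_2^d$ are watermarkable, while $\ell_p^d$ for fixed $p>2$ is not.

The trace norm and earth mover's distance on planar grids also fail condition 2 [7], so they are not watermarkable. The second example matters for text, because earth mover's distance underlies the Word Mover's Distance [13]. In all these cases the adaptive scheme still achieves (1).

By (2) and part (b), the worst-case number of one-bit segments needed in $\ell_p^d$ is

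$$\Theta\big((1+d^{1-2/p}/R^2)\log(1/\alpha)\big).$$

The adaptive scheme needs at most $\lceil\log_2(1/\alpha)\rceil$ segments in every dimension.

**Limitations.** The converses are worst-case over models. A surrogate can still help when it is guaranteed to be close to the true distribution. The constructions use a fresh secret key for each text, and finding the embedding and the vectors (4) may be expensive. The constant-factor rate in Theorem 3 requires fixed $N$ and an attack that respects segment boundaries. For attacks on whole texts, we prove the zero–one law but do not determine the optimal exponent.

## Appendix A. Other Related Literature

Huang et al. [2] give a linear program for robustness to a general perturbation graph when the scheme is tailored to the model. They also determine the price of model-agnosticism for unedited text. He et al. [14] compare fixed and optimizable common randomness, and PASA [5] develops the equivalence-class setting of [1].

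Yossef, Patashnik and Zamir [4] turn a given semantic embedding into a distortion-free watermark. This is the closest precedent for our constructions. Our converses go in the opposite direction. On the negative side, Zhang et al. [6] rule out watermarks when the attacker has a rapidly mixing, quality-preserving random walk, and Francati et al. [15] find the limits for symbol corruption.

Theorem 1(b) is in the spirit of the relation between margin and discrepancy [16]. The tensorization in Appendix E is the standard one for operator norms. Averaging kernels over translations goes back to [17], and Appendix F uses a duality step modeled on [7].

## Appendix B. Proofs of Theorems 1(a) and 3(a)

**The vectors (4).** Let $S$ be a packing of size $n\ge N$. Averaging over its $N$-element subsets gives $\frac1n\sum_{x\in S}|m_x-c|\ge\rho$ for all $c$ and all $m_x\in C_v(x)$. Duality for quotient norms gives

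$$
\min_c\sum_x|m_x-c|=\max\Big\{\sum_x\langle u_x^0,m_x\rangle:\ |u_x^0|\le1,\ \sum_xu_x^0=0\Big\}.
$$

By the minimax theorem, one choice of $u^0$ works for all $(m_x)$. Thus the numbers $d_x=\min_{y\in\mathcal B(x)}\langle u_x^0,v_y\rangle\in[-1,1]$ have mean $\bar d\ge\rho$. The vectors

$$u_x=\frac1{\sqrt3}\Big(u_x^0,\ \frac{\bar d-d_x}{\sqrt2}\Big)$$

then satisfy (4).

**One round.** Condition on the past, with $n$ survivors. Fix a survivor $x$ and a text $y\in\mathcal B(x)$. The text $x$ advances with probability $q$, where $q=1/2$ in an ordinary round and $q=1/N$ in the final round. Given that it advances, its opponent $x'$ is uniform among the other survivors.

Put $r=\frac12\langle u_x-u_{x'},\hat v_y\rangle$. Given $x'$ and a win for $x$, the score $\langle g,\hat v_y\rangle$ is distributed as

$$r|Z|+\sqrt{|\hat v_y|^2-r^2}\,Z',$$

with $Z,Z'$ independent standard normals. This is a 1-Lipschitz function of $(Z,Z')$ with mean $r\sqrt{2/\pi}$. For $\lambda\ge0$, Gaussian concentration therefore bounds the conditional mean of $e^{-\lambda\langle g,\hat v_y\rangle}$ by $\exp(-\lambda r\sqrt{2/\pi}+\lambda^2/2)$.

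As $x'$ varies, $r$ lies in an interval of length one. By (4),

$$\mathbb Er=\frac n{2(n-1)}\langle u_x,\hat v_y\rangle\ge\frac\rho6.$$

Apply Hoeffding's lemma, and use $\sqrt{2/\pi}/6>1/8$ and $\frac12+\frac1{4\pi}<0.58$. This gives

$$
\mathbb E\big[\mathbf 1\{x\text{ advances}\}e^{-\lambda\langle g,\hat v_y\rangle}\mid\text{past}\big]\le q\kappa,\qquad\kappa=e^{-\lambda\rho/8+0.58\lambda^2}.\tag{5}
$$

**Distortion.** The value of $q$ does not depend on the past, so the winner is uniform on the initial packing. Hence $X\sim Q$. In the segmented scheme, the same argument gives each segment its correct conditional distribution.

**Type-I error.** Write $\Sigma(y)$ for the detector's sum, with $L=T$ in the segmented case. For fixed $y$, it is a centered Gaussian of variance at most $L$. So $\beta_0\le\exp(-\rho^2L/512)$.

**Type-II error.** Fix a full text $x$ and an allowed paraphrase $y$. Apply (5) successively and average over the packings. In both schemes this gives

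$$\mathbb E\big[\mathbf 1\{X=x\}e^{-\lambda\Sigma(y)}\big]\le Q(x)\kappa^L.$$

The attack sees only $X$, so we may multiply by $W(y\mid x)$ and sum to obtain $\mathbb Ee^{-\lambda\Sigma(Y)}\le\kappa^L$. Markov's inequality yields

$$\beta_1\le\exp\big(L(-\lambda\rho/16+0.58\lambda^2)\big).$$

The choice $\lambda=\rho/(32\cdot0.58)$ makes this at most $\exp(-\rho^2L/600)$. ∎

## Appendix C. Proofs of Theorem 1(b) and Corollary 2

**Theorem 1(b).** Equip functions of $(K,z)$ with the inner product $\langle f,f'\rangle=\sum_{z\in[M]}\mathbb E[f(K,z)f'(K,z)]$. The detector defines an embedding

$$v_y=\gamma(y,\cdot,\cdot)/\sqrt M.$$

By Definition 2, there are a packing $\{x_1,\dots,x_N\}$, distributions $\mu_i$ on $\mathcal B(x_i)$, and a point $c$ such that $m_i=\mu_iv$ satisfies $\sum_i|m_i-c|\le N\rho_N$. By projection, we may assume $c\in\operatorname{conv}\{v_y:y\in\mathcal X\}$.

Let $Q$ be uniform on the packing, and let $W(\cdot\mid x_i)=\mu_i$. Put $p_i(k,z)=\Pr(X=x_i,\zeta=z\mid K=k)$. Then $|p_i|^2\le\Pr(X=x_i)\le1$, and the detection probability equals $\sqrt M\sum_i\langle p_i,m_i\rangle$.

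The definition of $\beta_0$ gives $\sqrt M\sum_i\langle p_i,v_y\rangle\le\beta_0$ for every $y$. The same bound therefore holds with $c$ in place of $v_y$. Subtracting,

$$1-\beta_1-\beta_0\le\sqrt M\sum_i\langle p_i,m_i-c\rangle\le N\sqrt M\rho_N.\qquad∎$$

**Corollary 2.** Suppose that $\rho=\inf_{\mathfrak A}\rho_N>0$ for some $N$. For $n\ge N^2$, apply Theorem 1(a) with $L=\lfloor\log_2(n/N)\rfloor+1\ge\frac12\log n$. This gives (i) with $c=\rho^2/1200$. If instead the infimum is zero for every $N$, Theorem 1(b) gives (ii). The two cases exclude each other. ∎

## Appendix D. Proof of Lemma 4

**Step 1: two kernel estimates.** Let $(z_y)$ be finitely many points of Euclidean space, and let $t>0$. For any point $c$,

$$
e^{-t|z-z'|^2}=e^{-t|z-c|^2}e^{-t|z'-c|^2}\sum_{j\ge0}\frac{(2t)^j}{j!}\langle z-c,z'-c\rangle^j,
$$

and every term is a positive semidefinite kernel. So there are unit vectors $\Phi_y^t$ with Gram matrix $e^{-t|z_y-z_{y'}|^2}$. Keep the terms $j=0,1$ and apply Cauchy–Schwarz. For all real $\theta_y$ and $b$, and every vector $w$,

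$$
\Big|\sum_y\theta_y\big(b+\langle w,z_y-c\rangle\big)e^{-t|z_y-c|^2}\Big|\le\Big(b^2+\frac{|w|^2}{2t}\Big)^{1/2}\Big|\sum_y\theta_y\Phi_y^t\Big|.\tag{6}
$$

For $a>0$, average these kernels against the probability density $p(t)=\sqrt{a/\pi}\,t^{-1/2}e^{-at}$. We obtain unit vectors $\Phi_y$ with Gram matrix $(1+|z_y-z_{y'}|^2/a)^{-1/2}$.

Now let $A\ge a$ and

$$F(z)=\frac{b+\langle w,z-c\rangle}{A+|z-c|^2}.$$

Integrate (6) against $e^{-At}\,dt$ and apply Cauchy–Schwarz:

$$
\Big|\sum_y\theta_yF(z_y)\Big|^2\le\Big|\sum_y\theta_y\Phi_y\Big|^2\int_0^\infty\frac{e^{-2At}}{p(t)}\Big(b^2+\frac{|w|^2}{2t}\Big)dt.
$$

We bound the integral using $2A-a\ge A$. It follows that there is a vector $f$ in the span of the $\Phi_y$ with

$$
\langle f,\Phi_y\rangle=F(z_y)\ \text{ for all }y,\qquad|f|^2\le\frac\pi{2\sqrt{aA}}\Big(|w|^2+\frac{b^2}A\Big).\tag{7}
$$

**Step 2: the new embedding.** Take $z_y=\psi_y$ and $a=2\varepsilon$, and set $v_y=(\psi_y,\Phi_y)/\sqrt2$. This embedding does not depend on a packing.

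Fix a packing $\{x_1,\dots,x_N\}$. We will show that at least one of the embeddings $\psi$ and $\Phi$ satisfies

$$\sum_i|m_i'-c'|^2\ge\frac\varepsilon{5\pi}\tag{8}$$

for all $c'$ and all points $m_i'$ in the respective convex hulls. For $v$, the same sum is then at least $\varepsilon/(10\pi)$. A sum of distances is at least the square root of the sum of their squares, so the lemma follows.

Let $m$ minimize $J(m)=D(m)+\frac14|\bar m|^2$ over $\prod_iC_\psi(x_i)$. Write $c=\bar m$ and $D=D(m)$. By (3),

$$D\ge\varepsilon,\qquad1-|c|^2\le2(1-|c|)\le2D.\tag{9}$$

**Case 1: $D>1/2$.** Every $m'\in\prod_iC_\psi(x_i)$ has $D(m')\ge J(m)-\frac14>\frac14$. Also $D(m')\ge\varepsilon$ by (3). Hence $\sum_i|m_i'-c'|^2\ge D(m')^2\ge\varepsilon/4$, which proves (8) for $\psi$.

**Case 2: $D\le1/2$.** Put $q_i=(m_i-c)/D$, so that $\sum_iq_i=0$ and $\sum_i|q_i|^2=1$. The gradient of $J$ in $m_i$ is $q_i+c/(2N)$. Optimality gives

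$$\langle Nq_i+c/2,\ z-c-Dq_i\rangle\ge0\qquad\text{for all }z\in C_\psi(x_i).\tag{10}$$

Define

$$b_i=D(1-N|q_i|^2)-\tfrac D2\langle c,q_i\rangle,\qquad\ell_i(z)=b_i+N\langle q_i,z-c\rangle.$$

The functions $\ell_i$ sum to zero identically. For $z\in C_\psi(x_i)$, inequalities (10), (9) and $|z|\le1$ give

$$
\ell_i(z)\ge D-\tfrac12\langle c,z-c\rangle=D+\tfrac14\big(|z-c|^2+|c|^2-|z|^2\big)\ge\tfrac14\big(2D+|z-c|^2\big).\tag{11}
$$

Moreover,

$$\sum_i(1-N|q_i|^2)^2=N^2\sum_i|q_i|^4-N\le(N-\tfrac12)^2,\qquad\sum_i\langle c,q_i\rangle^2\le1.$$

The triangle inequality therefore gives $\sum_ib_i^2\le N^2D^2$.

Set $A=2D$, so that $a\le A\le1$. Let $f_i$ be the vector given by (7) for $F_i(z)=\ell_i(z)/(A+|z-c|^2)$. The $f_i$ sum to zero, because the $F_i$ do and the $f_i$ lie in the span of the $\Phi_y$. By (11), $\langle f_i,\Phi_y\rangle\ge1/4$ for all $y\in\mathcal B(x_i)$. By (7),

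$$\sum_i|f_i|^2\le\frac{\pi N^2}{2\sqrt{aA}}\Big(1+\frac A4\Big)\le\frac{5\pi N^2}{16\varepsilon}.$$

Thus, for all $m_i'\in C_\Phi(x_i)$ and all $c'$,

$$
\frac N4\le\sum_i\langle f_i,m_i'-c'\rangle\le\Big(\frac{5\pi N^2}{16\varepsilon}\Big)^{1/2}\Big(\sum_i|m_i'-c'|^2\Big)^{1/2}.
$$

This is (8) for $\Phi$. ∎

## Appendix E. Proof of Theorem 3(b)

A *scenario* $\omega=(x_i,\mu_i)_{i\le N}$ consists of an $N$-packing and distributions $\mu_i$ on $\mathcal B(x_i)$. The set $\Omega$ of scenarios is compact. For $\psi:\mathcal X\to[0,\infty)$, put

$$\mathsf M\psi(\omega)=\max_i\mu_i\psi.$$

Let $\varepsilon=32N^2\rho_N^2>0$ and $\Lambda=1+\varepsilon$.

**Step 1: a single-segment inequality.** We claim that there are distributions $\Pi$ on $\Omega$ and $\nu$ on $\mathcal X$ such that

$$\mathbb E_{\omega\sim\Pi}\big[\mathsf M\psi(\omega)^2\big]\le\Lambda^2\,\nu(\psi^2)\qquad\text{for all }\psi\ge0.\tag{12}$$

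Consider the zero-sum game in which the minimizer chooses $(\omega,y)$, the maximizer chooses $\psi\in[0,1]^{\mathcal X}$, and the payoff is $\mathsf M\psi(\omega)^2-\Lambda^2\psi(y)^2$. The strategy sets are compact and the payoff is continuous, so optimal mixed strategies exist. If the value is at most zero, the marginals of the minimizer's strategy satisfy (12), by homogeneity.

Otherwise, there is a distribution $\lambda$ on functions $\psi$ whose expected payoff is positive for every $(\omega,y)$. Regard each evaluation map $\psi\mapsto\psi(y)$ as a vector $\psi_y\in L_2(\lambda)$, and rescale so that $\max_y|\psi_y|=1$. For every packing and all $m_i\in C_\psi(x_i)$, the pointwise maximum $\max_im_i$ then has $L_2(\lambda)$ norm at least $\Lambda$. Pointwise,

$$0\le\max_im_i\le\bar m+\Big(\sum_i(m_i-\bar m)^2\Big)^{1/2}.$$

Taking norms gives (3). Lemma 4 now yields $N^2\rho_N^2\ge\frac{32}{10\pi}N^2\rho_N^2$, which is false because $10\pi<32$. This proves (12).

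**Step 2: tensorization.** For $\Psi:\mathcal X^T\to[0,\infty)$ and scenarios $\omega_t=(x_{t,i},\mu_{t,i})_i$, define

$$\mathsf M_T\Psi(\omega_1^T)=\max_{i_1,\dots,i_T}(\mu_{1,i_1}\otimes\dots\otimes\mu_{T,i_T})\Psi.$$

Let $\Psi'(y_1,\omega_2^T)=\mathsf M_{T-1}[\Psi(y_1,\cdot)](\omega_2^T)$. Moving the last $T-1$ maxima inside the first expectation gives

$$\mathsf M_T\Psi(\omega_1^T)\le\mathsf M[\Psi'(\cdot,\omega_2^T)](\omega_1).$$

By (12) and induction on $T$,

$$\mathbb E_{\Pi^{\otimes T}}\big[(\mathsf M_T\Psi)^2\big]\le\Lambda^{2T}\,\nu^{\otimes T}(\Psi^2).\tag{13}$$

**Step 3: application to a scheme.** Draw $\omega_1^T\sim\Pi^{\otimes T}$ independently of the key. Let $Q$ be the product of the uniform distributions on its packings. Let the attacker independently replace each segment $x_{t,i}$ by a sample from $\mu_{t,i}$.

Put $h(k,z)=\nu^{\otimes T}\gamma(\cdot,k,z)$. The Type-I bound holds for every text, so $\mathbb Eh(K,\zeta)\le\beta_0$ for each such $Q$. Hence $\Pr(h(K,\zeta)>\theta)\le\beta_0/\theta$ for every $\theta>0$.

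Given $\omega_1^T$, $K$, $\zeta$ and the generated text, the detection probability is at most $\mathsf M_T[\gamma(\cdot,K,\zeta)](\omega_1^T)$. Therefore

$$
1-\beta_1\le\frac{\beta_0}\theta+\mathbb E\Big(\sum_{z:\,h(K,z)\le\theta}\mathsf M_T[\gamma(\cdot,K,z)](\omega_1^T)^2\Big)^{1/2}\le\frac{\beta_0}\theta+\Lambda^T\sqrt{M\theta}.
$$

The last step uses Jensen's inequality, (13) and $\gamma^2=\gamma$.

The claim is trivial if $\beta_1=1$, and letting $\theta\to0$ handles $\beta_0=0$. Otherwise take $\theta=2\beta_0/(1-\beta_1)$ to get

$$(1-\beta_1)^3\le8M\beta_0\Lambda^{2T}\le8M\beta_0\,e^{64N^2\rho_N^2T}.$$

For $\alpha\le1/100$ we have $(1-\alpha)^3/(8\alpha)\ge\alpha^{-1/2}$, which gives the lower bound in (2). The upper bound follows from part (a). ∎

## Appendix F. Proof of Theorem 5

**A translation-invariant embedding.** Let $\rho=\rho_N(E,R)$. Consider the positive semidefinite kernels on $E$, with diagonal at most one, whose embeddings $v$ satisfy

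$$\frac1N\sum_i|m_i-\bar m|^2\ge\rho^2,\qquad m_i=\mu_iv,\tag{14}$$

for every $N$-packing $\{x_i\}\subset E$ and all finitely supported distributions $\mu_i$ on the unit balls around the $x_i$.

Each constraint (14) is linear in finitely many entries of the kernel. By the definition of $\rho$, any finite set of these constraints can be met. So the kernels form a nonempty compact convex subset of $[-1,1]^{E\times E}$, and translations preserve this set. The Markov–Kakutani fixed point theorem gives a translation-invariant member.

Its embedding has the form $v_y=U_yh$, where $|h|\le1$ and the $U_y$ are orthogonal operators with $U_{y+z}=U_yU_z$. For a finitely supported distribution $\mu$ on the unit ball, put $h_\mu=\sum_y\mu(y)U_yh$.

Let $\|z\|>R$. Apply (14) to the packing $\{z,2z,\dots,Nz\}$ with $m_i=U_z^ih_\mu$. Since $|m_i-m_j|\le N|U_zh_\mu-h_\mu|$, we get

$$|U_zh_\mu-h_\mu|\ge\eta:=\rho/N.\tag{15}$$

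Finally, put $P_y=(2I+U_y+U_{-y})/4$. These operators commute and satisfy $0\preceq P_y\preceq I$. For every vector $h'$,

$$|U_yh'-h'|^2=4\langle h',(I-P_y)h'\rangle.\tag{16}$$

**Part (a), 1 ⇒ 2.** By Corollary 2, there are $R$ and $\eta>0$, common to the family, for which (15) holds. Let $k=\lceil4/\eta^2\rceil$. Let $\mathcal K$ be the set of real positive definite functions $\phi$ on $E$ such that $\phi(0)\le1$ and $\phi(0)-\phi(z)\ge\eta^2/2$ whenever $\|z\|>R$. This set is convex and compact under pointwise convergence.

Take any finitely supported distribution $\nu$ on the ball of radius $1/k$, and put $P=\sum_y\nu(y)P_y$. The vector $P^kh$ has the form $h_\mu$. By (15), the function $\phi(z)=\langle U_zP^kh,P^kh\rangle$ lies in $\mathcal K$. By (16),

$$\sum_y\nu(y)\big(\phi(0)-\phi(y)\big)=2\langle h,P^{2k}(I-P)h\rangle\le\frac2{2k+1}\le\frac1k.$$

Apply the minimax theorem on finite subsets of this ball, and then compactness. We obtain a single $\phi\in\mathcal K$ with $\phi(0)-\phi(y)\le1/k$ for all $\|y\|\le1/k$. After adding a constant, we may assume $\phi(0)=1$.

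Consider a centered Gaussian process with covariance $\phi(x-y)$. Its signs at $x$ and $y$ differ with probability $\arccos(\phi(x-y))/\pi$. We have $\phi\ge1-\eta^2/4$ at distances at most $1/k$, and $\phi\le1-\eta^2/2$ at distances above $R$. So a number of independent signs depending only on $\eta$ distinguishes the two cases. After rescaling, this is a sketch with approximation $kR$.

**Part (a), 2 ⇒ 3.** We use the main theorem of [7]: if a finite-dimensional normed space has a sketch of size $s$ and approximation $A$, then for $0<\delta<1/3$ it embeds linearly into $\ell_{1-\delta}$ with distortion $O(sA/\delta)$. Take $\delta=1/4$.

**Part (a), 3 ⇒ 1.** Suppose that $\|x\|\le\|Jx\|_{3/4}\le A\|x\|$ for a linear map $J$. The kernel

$$\exp\Big(-\tfrac1{32}\big(\|J(x-y)\|_{3/4}/A\big)^{3/4}\Big)$$

is positive definite [18]. Let $v$ be its embedding. If $\|x-y\|\le1$, then $|v_x-v_y|\le1/4$. If $\|x-x'\|>102A$, then $|v_x-v_{x'}|^2\ge2(1-e^{-1})>1$. The two convex hulls are thus at distance at least $1/2$, so $\rho_2(E,102A)\ge1/4$. Corollary 2 completes the proof.

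**Part (b), upper bound.** Let $y_j=d^{-1/p}e_j$, where $e_1,\dots,e_d$ is the standard basis. The vector $h'=\prod_jP_{y_j}h$ has the form $h_\mu$, with $\mu$ supported on $\{0,\pm d^{-1/p}\}^d$.

For $t_j\in[0,1]$ and $s=\sum_j(1-t_j)$, we have $s\prod_jt_j^2\le se^{-2s}<1/4$. By (16) and the spectral theorem for commuting operators,

$$\sum_j|U_{y_j}h'-h'|^2\le1.$$

So some $j$ has $|U_{y_j}h'-h'|\le d^{-1/2}$. Take $z=ny_j$ with $n=\lfloor Rd^{1/p}\rfloor+1\le2Rd^{1/p}$. Then $\|z\|>R$. Inequality (15) with $N=2$, together with the triangle inequality, gives

$$\rho_2(\ell_p^d,R)/2\le nd^{-1/2}\le2Rd^{1/p-1/2}.$$

Since also $\rho_2\le1$, the upper bound follows.

**Part (b), lower bound.** Put $\sigma=d^{1/2-1/p}$, the Euclidean radius of the unit ball of $\ell_p^d$. Use the Gaussian embedding $\Phi^t$ from Appendix D, with $t=1/(32\sigma^2)$. Each paraphrase then lies within $1/4$ of its original in the embedding.

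Fix $x\perp x'$. If $|x-x'|\ge6\sigma$, then $|\Phi_x^t-\Phi_{x'}^t|>1$, so the margin of this pair is at least $1/4$.

Otherwise, both paraphrase sets lie within Euclidean distance $4\sigma$ of $c=(x+x')/2$. Choose $w$ of dual norm one with $\langle w,x-x'\rangle=\|x-x'\|_p$. Since $p\ge2$, we have $|w|\le1$. Since $R/2-1\ge R/4$, the function

$$y\mapsto\langle w,y-c\rangle e^{-t|y-c|^2}$$

is at least $R/(4\sqrt e)$ on $\mathcal B(x)$ and at most $-R/(4\sqrt e)$ on $\mathcal B(x')$. By (6), it is a linear functional of $\Phi_y^t$ with norm at most $(2t)^{-1/2}=4\sigma$. The margin of this pair is therefore at least $R/(16\sqrt e\,\sigma)\ge R/(27\sigma)$. ∎
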